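\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Q{\mathcal{Q}}
\def\C{\mathscr{C}}
\def\T{\mathcal{T}}
\def\AL{\mathscr{L}}
\def\bx{\bar x}
\def\by{\bar y}
\def\bl{\bar\lambda}
\def\lm{\lambda}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{center}
{\large\bf LINEAR CONVERGENCE OF A CORRECTED AUGMENTED LAGRANGIAN METHOD FOR CONE PROGRAMS WITHOUT CALMNESS OF MULTIPLIERS}\\[2ex]
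Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Hang, Mordukhovich and Sarabi proved linear primal-dual convergence of the augmented Lagrangian method (ALM) for second-order cone programs under second-order sufficiency, calmness of the multiplier mapping, and uniqueness of the multiplier. Later work removed uniqueness but kept calmness. We obtain Q-linear primal-dual convergence, with a fixed penalty parameter and any prescribed rate, without either assumption. To this end we add a closed-form correction to the multiplier update. Under calmness the correction is inactive near the solution. Without calmness it cannot be omitted, since the uncorrected method then fails to converge linearly. We also prove that a correction giving the same Q-linear convergence exists for every semialgebraic $\mathcal C^2$-cone reducible constraint set, including products of second-order and semidefinite cones.

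\section{Introduction}\label{intro}

We study the constrained optimization problem
\begin{equation}\label{CP}
\mbox{minimize }\;f(x)\;\mbox{ subject to }\;\Phi(x)\in K,
\end{equation}
where $f\colon\R^n\to\R$ and $\Phi\colon\R^n\to\R^{m+1}$ are of class $\mathcal C^2$ near the points in question and $K$ is closed and convex. The case of primary interest is the {\em second-order cone program} (SOCP), in which $K$ is
\[
\Q:=\big\{y=(y_0,y_r)\in\R\times\R^m\;\big|\;\|y_r\|\le y_0\big\}.
\]
The {\em augmented Lagrangian} of \eqref{CP} is
\[
\AL(x,\lm,\rho):=f(x)+\frac\rho2\dist^2\big(\Phi(x)+\rho^{-1}\lm;K\big)-\frac1{2\rho}\|\lm\|^2.
\]
An iteration of the {\em augmented Lagrangian method} (ALM) finds an approximate minimizer $x$ of $\AL(\cdot,\lm,\rho)$, computes
\begin{equation}\label{update}
y:=\Pi_K\big(\Phi(x)+\rho^{-1}\lm\big),\qquad\mu:=\lm+\rho\big(\Phi(x)-y\big),
\end{equation}
and takes $\mu$ as the next multiplier. For $K=\Q$ this means $\mu=\Pi_{-\Q}(\rho\Phi(x)+\lm)$.

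The advantage of the ALM over pure penalization is that it can converge linearly while $\rho$ stays {\em bounded}. For nonlinear programs, Fern\'andez and Solodov \cite{FS} showed that the second-order sufficient condition (SOSC) is all that this requires. Results for nonpolyhedral sets assume more. Kanzow and Steck \cite{KS} add the strict Robinson constraint qualification. Hang, Mordukhovich and Sarabi \cite[Theorem~5.3]{HMS} prove linear primal-dual convergence for SOCPs under the SOSC, the {\em calmness} of the multiplier mapping, and the {\em uniqueness} of the multiplier. Uniqueness was later removed by Wang and Ding \cite{WD} for semidefinite programs and by Hang and Sarabi \cite{HS} for a large class of composite problems containing SOCPs. Both papers keep a calmness assumption. The linear rates of Cui, Sun and Toh \cite{CST} for convex problems, and of Rockafellar \cite{R23} under strong variational sufficiency, likewise rest on a dual growth condition. Yet calmness fails for very simple SOCPs satisfying the SOSC \cite[Example~3.2]{HMS}.

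Our goal is to keep the conclusion of \cite[Theorem~5.3]{HMS} while assuming {\em only the SOSC}. We replace $\mu$ in \eqref{update} by a {\em corrected} multiplier, which is computed from first-order data at $x$. The subproblems are unchanged. Our main result, Theorem~\ref{main}, shows that the iterates converge to a primal-dual solution $(\bx,\lm^\infty)$ and satisfy
\[
\big\|(x^{k+1},\lm^{k+1})-(\bx,\lm^\infty)\big\|\le\frac{c}{\sqrt{\rho_k}}\,\big\|(x^k,\lm^k)-(\bx,\lm^\infty)\big\|
\]
for all penalty parameters above a fixed threshold. For $K=\Q$ the correction is an explicit formula that costs one eigenvalue decomposition. It leaves $\mu$ unchanged near the solution whenever calmness holds, so the theorem of \cite{HMS} is a special case. For general semialgebraic $\mathcal C^2$-cone reducible sets we obtain a correction from a stratification that depends only on $K$ and $n$. Some change of the method is unavoidable: by Theorem~\ref{lower}, the uncorrected ALM with large bounded penalties fails to converge linearly for {\em every} SOCP that satisfies the SOSC and violates calmness.

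Several ingredients come from earlier work. Detecting structure with a fractional power of the residual is the device of Facchinei, Fischer and Kanzow \cite{FFK}. Multipliers are adjusted within SQP methods for nonlinear programs in \cite{F99,W03,WWH}. Correction steps and a stratification of the matrix space are used in \cite{FDL,BDFL} for Newton-type methods in semidefinite programming, under regularity conditions different from the SOSC. Our general construction relies on Ioffe's Sard theorem \cite{I07}. To our knowledge, it has not been shown before that a correction can replace the calmness assumption in the ALM.

Section~\ref{prel} collects the tools we use. Section~\ref{bounds} derives primal error bounds from the SOSC and characterizes calmness for SOCPs, including the case left open in \cite[Section~3]{HMS}. Section~\ref{corr} constructs the two corrections. Section~\ref{conv} contains the convergence analysis.

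Norms are Euclidean, except that $\|(x,\lm)\|:=\|x\|+\|\lm\|$ for primal-dual pairs. We write $\B$ for the closed unit ball, $\B_\gamma(x):=x+\gamma\B$, and $A^*$ for the transpose of $A$. The projection onto a closed convex set $\Omega$ and its tangent and normal cones are $\Pi_\Omega$, $T_\Omega$ and $N_\Omega$, with $N_\Omega(y):=\emptyset$ for $y\notin\Omega$. For $z\in\R^{m+1}$ we put $\widetilde z:=(-z_0,z_r)$ and $q(z):=\la z,\widetilde z\ra=\|z\|^2-2z_0^2$. Finally, $e:=(1,0,\ldots,0)\in\R^{m+1}$.

\section{Preliminaries from Variational Analysis and Semialgebraic Geometry}\label{prel}

Let $L(x,\lm):=f(x)+\la\lm,\Phi(x)\ra$. Throughout the paper, $(\bx,\bl)$ solves the KKT system
\[
\nabla_xL(x,\lm)=0,\qquad\lm\in N_K\big(\Phi(x)\big),
\]
whose residual is $\sigma(x,\lm):=\|\nabla_xL(x,\lm)\|+\|\Phi(x)-\Pi_K(\Phi(x)+\lm)\|$. Set $\by:=\Phi(\bx)$, $A:=\nabla\Phi(\bx)$ and $H:=\nabla^2_{xx}L(\bx,\bl)$. The {\em multiplier mapping} is
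\[
M(v,w):=\big\{\lm\;\big|\;\nabla_xL(\bx,\lm)=v,\;\lm\in N_K(\by+w)\big\},
\]
and $\Lambda:=M(0,0)$ is the closed convex set of Lagrange multipliers. We say that $M$ is {\em calm at} $\bl$ if there are $\kappa,\gamma>0$ such that
\[
M(v,w)\cap\B_\gamma(\bl)\subset\Lambda+\kappa\big(\|v\|+\|w\|\big)\B\quad\mbox{whenever }\;\|v\|+\|w\|\le\gamma.
\]

We always assume that $K$ is {\em $\mathcal C^2$-cone reducible} at $\by$ \cite[Definition~3.135]{BS}. Thus $K$ coincides near $\by$ with $\Xi^{-1}(\Theta)$, where $\Theta$ is a closed convex cone, $\Xi$ is of class $\mathcal C^2$, $\Xi(\by)=0$, and $\nabla\Xi(\by)$ is surjective. Polyhedra, second-order cones, semidefinite cones and their products have this property at every point. Denoting the polar cone by $\Theta^\circ$, we have by \cite[Exercise~6.7]{RW} that
\begin{equation}\label{normal}
N_K(y)=\big\{\nabla\Xi(y)^*\chi\;\big|\;\chi\in\Theta^\circ,\;\la\chi,\Xi(y)\ra=0\big\}\quad\mbox{for }\;y\in K\;\mbox{ near }\;\by.
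\end{equation}
Write $\bl=\nabla\Xi(\by)^*\bar\chi$ and $\Upsilon(w):=\la\bar\chi,\nabla^2\Xi(\by)(w,w)\ra$. The SOSC at $(\bx,\bl)$ is
\begin{equation}\label{SOSC}
\la H\xi,\xi\ra+\Upsilon(A\xi)>0\quad\mbox{for all }\;\xi\ne0\;\mbox{ with }\;A\xi\in T_K(\by)\cap\{\bl\}^\perp.
\end{equation}
For $K=\Q$ we have $\Upsilon=0$ if $\by=0$ or $\by\in\inter\Q$. Otherwise the choice $\Xi=q/2$, $\Theta=\R_-$ gives $\Upsilon=(\|\bl\|/\|\by\|)q$. Hence \eqref{SOSC} is exactly the condition used in \cite{HMS}.

The following facts are standard. We have
\begin{equation}\label{minform}
\AL(x,\lm,\rho)=\min_{y\in K}\Big\{f(x)+\la\lm,\Phi(x)-y\ra+\frac\rho2\|\Phi(x)-y\|^2\Big\},
\end{equation}
and the minimum is attained at the point $y$ from \eqref{update}. The vector $\mu$ from \eqref{update} satisfies $\mu\in N_K(y)$ and $\nabla_x\AL(x,\lm,\rho)=\nabla_xL(x,\mu)$.

A set is {\em semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. We need three facts about such sets.
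\begin{itemize}
\item[\bf(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Closures and images under semialgebraic mappings do not increase the dimension, and $\dim(\cl X\setminus X)<\dim X$ for nonempty semialgebraic $X$ \cite[Sections~2.2 and~2.8]{BCR}.
\item[\bf(S2)] A semialgebraic set is a finite disjoint union of {\em cells}, that is, of $\mathcal C^1$ submanifolds each of which is the image of some $\R^j$ under a semialgebraic $\mathcal C^1$ diffeomorphism \cite[Proposition~2.9.10]{BCR}.
\item[\bf(S3)] Let $G\colon\R^j\rightrightarrows\R^{m+1}$ have a closed semialgebraic graph. Then, for all $\xi$ outside a semialgebraic set of dimension less than $j$ and {\em all} $\lm\in G(\xi)$, there are $\kappa>0$ and neighborhoods $U$ of $\xi$ and $V$ of $\lm$ with
\[
G(\xi')\cap V\subset G(\xi'')+\kappa\|\xi'-\xi''\|\B\quad\mbox{for all }\;\xi',\xi''\in U.
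\]
This is \cite[Theorem~1]{I07} applied to $G^{-1}$, since the displayed Aubin property is equivalent to the metric regularity of $G^{-1}$ \cite[Theorem~9.43]{RW}.
\end{itemize}

\section{Primal Error Bounds and Calmness of Multipliers}\label{bounds}

All our uses of the SOSC pass through the next lemma. Assertion (i) is the known uniform quadratic growth of the augmented Lagrangian; see \cite{FS,HMS,HS}. Assertion (ii) is its counterpart for gradients, and one argument gives both.

\begin{lemma}[\bf uniform second-order inequalities]\label{growth}
Under \eqref{SOSC} there are $\ell,r,\gamma_0>0$ such that the following hold for all $x\in\B_{\gamma_0}(\bx)$, $y\in K$ and $\lm\in N_K(\by)\cap\B_{\gamma_0}(\bl)$, where $h:=x-\bx$ and $u:=\Phi(x)-y$.\\[1ex]
{\bf(i)} If $\lm\in\Lambda$, then $f(x)-f(\bx)+\la\lm,u\ra+r\|u\|^2\ge\ell\|h\|^2$.\\[1ex]
{\bf(ii)} If $\mu\in N_K(y)\cap\B_{\gamma_0}(\bl)$, then
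\[
\big\la\nabla_xL(x,\mu)-\nabla_xL(\bx,\lm),h\big\ra-\la\mu-\lm,u\ra+r\|u\|^2\ge\ell\|h\|^2.
\]
\end{lemma}

\begin{proof}
In either assertion, let $E$ be the left-hand side without the term $r\|u\|^2$. Put $a:=\la\lm,\by-y\ra\ge0$ and, in (ii), $b:=\la\mu,y-\by\ra\ge0$. Then we have, respectively,
\begin{align*}
E&=L(x,\lm)-L(\bx,\lm)+a,\\
E&=\big\la\nabla_xL(x,\lm)-\nabla_xL(\bx,\lm),h\big\ra+\big\la\mu-\lm,\nabla\Phi(x)h-\Phi(x)+\by\big\ra+a+b.
\end{align*}
Suppose that one of the assertions fails for $\ell=\gamma_0=1/j$ and $r=j$, for every large $j$. Index the corresponding data by $j$ and set $t_j:=\|h_j\|$, so that
\begin{equation}\label{fail}
E_j+j\|u_j\|^2<t_j^2/j.
\end{equation}
Here $t_j>0$, since $t_j=0$ would give $E_j\ge0$. Along a subsequence, $h_j/t_j\to\xi\ne0$. Taylor's formula gives, respectively,
\begin{equation}\label{expand}
E_j=\tfrac12\la Hh_j,h_j\ra+a_j+o(t_j^2),\qquad E_j=\la Hh_j,h_j\ra+a_j+b_j+o(t_j^2).
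\end{equation}
By \eqref{fail} we get $u_j=o(t_j)$ and $a_j=O(t_j^2)$. Hence $(y_j-\by)/t_j\to A\xi\in T_K(\by)$ and $\la\bl,A\xi\ra=-\lim a_j/t_j=0$.

Use \eqref{normal} to write $\lm_j=\nabla\Xi(\by)^*\chi_j$ and $\mu_j=\nabla\Xi(y_j)^*\chi_j'$. Surjectivity of $\nabla\Xi(\by)$ yields $\chi_j\to\bar\chi$ and $\chi_j'\to\bar\chi$. Expanding $\Xi$ at $\by$ and at $y_j$, we obtain
\begin{align*}
0&\ge\la\chi_j,\Xi(y_j)\ra=-a_j+\tfrac12t_j^2\Upsilon(A\xi)+o(t_j^2),\\
0&=\la\chi_j',\Xi(\by)-\Xi(y_j)\ra=-b_j+\tfrac12t_j^2\Upsilon(A\xi)+o(t_j^2).
\end{align*}
Together with \eqref{expand} and \eqref{SOSC}, this gives $\liminf E_j/t_j^2>0$ in both cases, contrary to \eqref{fail}.
\end{proof}

We next determine when calmness fails for SOCPs. Let $W:=\ker A^*$, let $P$ be the orthogonal projector onto $W$, and put $\bar\alpha:=1-2\|Pe\|^2$. Since $z_0=\la z,Pe\ra$ on $W$, we have
\begin{equation}\label{qW}
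q(z)\ge\bar\alpha\|z\|^2\quad\mbox{for all }\;z\in W.
\end{equation}
If $W\ne\{0\}$, equality holds for some $z\ne0$. If $Pe\ne0$, it holds exactly for the multiples of $Pe$.

\begin{proposition}[\bf characterization of calmness for SOCPs]\label{calm}
Let $K=\Q$. Then $M$ fails to be calm at $\bl$ if and only if
\begin{equation}\label{deg}
\by=0,\qquad\{0\}\ne\Lambda\subset\bd(-\Q),\qquad\dim W>\dim\Lambda.
\end{equation}
In that case the following hold.\\[1ex]
{\bf(i)} $P\widetilde\lm=0$ for all $\lm\in\Lambda$. Moreover, either $\Lambda=\{\bl\}$ and $\bar\alpha>0$, or $\Lambda$ is the ray $-\R_+Pe$ and $\bar\alpha=0$.\\[1ex]
{\bf(ii)} For each $\lm^*\in\Lambda\setminus\{0\}$ there are points $\lm(s)\in-\Q$ tending to $\lm^*$ as $s\downarrow0$ such that $\dist(\lm(s);\Lambda)\ge s/2$ and $\nabla_xL(\bx,\lm(s))=O(s^2)$.
\end{proposition}

\begin{proof}
The mapping $M$ is calm if $\by\ne0$, if $\Lambda=\{0\}$, or if $\Lambda$ meets $\inter(-\Q)$; see \cite[Proposition~3.4(i)]{HMS} and the discussion preceding it. So assume the first two conditions in \eqref{deg} and pick $\lm^*\in\Lambda\setminus\{0\}$. Then $\Lambda=(\lm^*+W)\cap(-\Q)$.

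If some $z\in W$ had $\la z,\widetilde{\lm^*}\ra<0$, then $\lm^*+sz$ would lie in $\inter(-\Q)$ for small $s>0$. Hence $W$ and $\Lambda$ lie in the hyperplane $\{\widetilde{\lm^*}\}^\perp$. By the Cauchy--Schwarz inequality, $q$ is nonnegative on this hyperplane and vanishes there only on $\R\lm^*$. Since $q\le0$ on $-\Q$, we get $\Lambda\subset\R_+\lm^*$. If $\lm^*\notin W$, then $\Lambda=\{\lm^*\}$ and $q>0$ on $W\setminus\{0\}$, so $\bar\alpha>0$. If $\lm^*\in W$, then $\Lambda=\R_+\lm^*$ and $\bar\alpha=0$, and the equality case of \eqref{qW} shows that $\lm^*$ is a negative multiple of $Pe$. This proves (i).

Suppose that $\dim W=\dim\Lambda$. Every $\mu\in-\Q$ satisfies $\la\mu,\lm^*\ra\ge0$, so in both alternatives
\[
\dist(\mu;\Lambda)=\dist(\mu;\lm^*+W)=O\big(\|A^*(\mu-\lm^*)\|\big)=O\big(\|\nabla_xL(\bx,\mu)\|\big).
\]
All values of $M$ are contained in $-\Q$, and thus $M$ is calm.

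Suppose that $\dim W>\dim\Lambda$. Choose a unit vector $z\in W$, orthogonal to $\lm^*$ if $\Lambda$ is a ray, and put $\lm(s):=\lm^*+sz-s^2e/|\lm_0^*|$. Then $q(\lm(s))=s^2(q(z)-2)+O(s^3)<0$, so $\lm(s)\in-\Q=N_\Q(\by)$ for small $s$. Since $\dist(\lm^*+sz;\Lambda)=s$ and $\nabla_xL(\bx,\lm^*+sz)=0$, assertion (ii) follows. As $\lm^*$ can be taken arbitrarily close to $\bl$, the mapping $M$ is not calm at $\bl$.
\end{proof}

Let $\T$ be the set of triples $(x,y,\mu)$ with $\mu\in N_K(y)$. It contains all triples produced by \eqref{update}. With each triple we associate
\[
h:=x-\bx,\quad u:=\Phi(x)-y,\quad v:=\nabla_xL(x,\mu),\quad\widehat\mu:=\Pi_\Lambda(\mu),
\]
\[
\omega:=\|u\|+\|v\|,\qquad R:=\|h\|+\omega.
\]
The number $\omega$ can be computed without knowing the solution. Let $\T_\eta$ consist of the triples with $R\le\eta$ and $\|\mu-\bl\|\le\eta$; for these, $\|\widehat\mu-\bl\|\le\eta$ as well. In statements about triples, $O(\cdot)$ denotes a bound that holds uniformly on $\T_\eta$ for some $\eta>0$.

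Smoothness of the data gives $\|y-\by\|+\|\nabla_xL(\bx,\mu)\|=O(R)$. Since $A^*(\mu-\widehat\mu)=\nabla_xL(\bx,\mu)$ and $A^*$ is injective on $W^\perp$, it follows that
\begin{equation}\label{split}
\mu=\widehat\mu+z+O(R),\quad\mbox{where }\;z:=P(\mu-\widehat\mu).
\end{equation}
Since $\mu\in M(\nabla_xL(\bx,\mu),y-\by)$, it also follows that
\begin{equation}\label{calmR}
\dist(\mu;\Lambda)=O(R)\quad\mbox{if $M$ is calm at }\bl.
\end{equation}

\begin{proposition}[\bf primal error bounds]\label{primal}
Under \eqref{SOSC} the following hold.\\[1ex]
{\bf(i)} $R=O(\omega^{1/2})$.\\[1ex]
{\bf(ii)} If $M$ is calm at $\bl$, then $R=O(\omega)$.\\[1ex]
{\bf(iii)} If $K=\Q$ and $M$ is not calm at $\bl$, then $R=O\big(\omega+\dist^2(\mu;\Lambda)/\|\mu\|\big)$ for $\mu\ne0$.
\end{proposition}

\begin{proof}
Lemma~\ref{growth}(ii) with $\lm=\widehat\mu$ and the inequality $R^2\le2\|h\|^2+2\omega R$ give
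\begin{equation}\label{R2}
\tfrac12\ell R^2\le O(\omega R)-\la\mu-\widehat\mu,u\ra.
\end{equation}
The right-hand side is $O(\omega)$, which proves (i). Under calmness it is $O(\omega R)$ by \eqref{calmR}, which proves (ii).

In (iii), put $d:=\dist(\mu;\Lambda)$ and take $z$ from \eqref{split}, so that $\|z\|\le d$. By \eqref{deg} we have $\by=0$. Hence $\|y\|=O(R)$ and $\la z,\Phi(x)\ra=\la z,\Phi(x)-Ah\ra=O(dR^2)$. The relation $0\ne\mu\in N_\Q(y)$ implies $y=(\|y\|/\|\mu\|)\widetilde\mu$. By Proposition~\ref{calm}(i), $\la z,\widetilde\mu\ra=\la\widetilde z,\mu-\widehat\mu\ra\le d^2$. Therefore
\[
-\la\mu-\widehat\mu,u\ra=-\la z,\Phi(x)\ra+\la z,y\ra+O(\omega R)\le O\big(dR^2+Rd^2/\|\mu\|+\omega R\big).
\]
Insert this into \eqref{R2}. Since $d\le\eta$, the term $dR^2$ is absorbed by the left-hand side for small $\eta$, and (iii) follows.
\end{proof}

Assertion (ii) is a form of the known error bound of \cite[Theorem~3.1]{HMS} and \cite{HS}.

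\section{Calm Corrections of Lagrange Multipliers}\label{corr}

Without calmness, $\mu$ may be much farther from $\Lambda$ than $R$. We now look for a substitute for $\mu$ that does satisfy \eqref{calmR}.

\begin{definition}[\bf calm corrections]\label{defcorr}
A mapping $\C\colon\T\to\R^{m+1}$ is a {\em calm correction} at $\bl$ if there are $\kappa,\eta>0$ such that on $\T_\eta$ we have
\begin{equation}\label{cc}
\dist\big(\C(x,y,\mu);\Lambda\big)\le\kappa R,\qquad\|\C(x,y,\mu)-\mu\|\le\kappa\big(R+\dist(\mu;\Lambda)\big).
\end{equation}
\end{definition}

The difficulty is to construct $\C$ without knowing $\bx$ or $\Lambda$. Both of our constructions use the computable threshold
\[
\tau:=\omega^{1/5}.
\]
On $\T_\eta$ we have $\tau\le\eta^{1/5}$. Under \eqref{SOSC}, Proposition~\ref{primal}(i) gives $R^{1/2}=O(\tau^{5/4})$. Consequently,
\begin{equation}\label{thr}
\mbox{any given quantity of order $O(R^{1/2})$ is at most $\tau$ on $\T_\eta$ if $\eta$ is small.}
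\end{equation}
If $\tau=0$, both corrections are defined to be $\mu$. On $\T_\eta$ we then have $R=0$ and $\mu\in\Lambda$, so \eqref{cc} holds. From now on in this section, $\tau>0$.

First let $K=\Q$. Denote by $P_\tau$ the orthogonal projector onto the span of the eigenvectors of $\nabla\Phi(x)\nabla\Phi(x)^*$ with eigenvalues at most $\tau$. Put $p:=P_\tau e$ and $\alpha:=1-2\|p\|^2$, and consider the test
\begin{equation}\label{test}
\|y\|+|q(\mu)|+\|P_\tau\widetilde\mu\|\le\tau.
\end{equation}
Define
\begin{equation}\label{CQ}
\C_\Q(x,y,\mu):=\begin{cases}
\mu-P_\tau\widetilde\mu-\dfrac2\alpha\la p,\widetilde\mu\ra p&\mbox{if \eqref{test} holds, }\alpha>\tau,\mbox{ and }\|\mu\|>\tau,\\[1.5ex]
\mu-P_\tau\widetilde\mu&\mbox{if \eqref{test} holds, }|\alpha|\le\tau,\mbox{ and }\rank P_\tau\ge2,\\[.5ex]
\mu&\mbox{otherwise.}
\end{cases}
\end{equation}
The idea is as follows. Under \eqref{deg} the multipliers are double zeros of $q$ on $\bl+W$. Double zeros are sensitive to errors in the data, but they are also minimizers of $q$ on that affine space, and as such they can be located stably. Formula \eqref{CQ} is a Newton step for this minimization.

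\begin{theorem}[\bf explicit calm correction for SOCPs]\label{explicit}
Let $K=\Q$ and let \eqref{SOSC} hold. Then $\C_\Q$ is a calm correction at $\bl$. More precisely:\\[1ex]
{\bf(i)} If $M$ is not calm at $\bl$, then $\C_\Q(x,y,\mu)=\widehat\mu+O(R)$.\\[1ex]
{\bf(ii)} If $M$ is calm at $\bl$, then $\C_\Q(x,y,\mu)=\mu$ on $\T_\eta$ for some $\eta>0$.
\end{theorem}

\begin{proof}
In view of \eqref{calmR}, it suffices to prove (i) and (ii). We have $\nabla\Phi(x)\nabla\Phi(x)^*=AA^*+O(R)$. So $\dim W$ eigenvalues of this matrix are $O(R)$, and the others are bounded away from zero. By \eqref{thr}, for small $\eta$ the threshold $\tau$ selects exactly the first group. The spectral projector of an isolated group of eigenvalues is locally Lipschitz in the matrix, whence
\begin{equation}\label{spec}
\rank P_\tau=\dim W,\qquad P_\tau=P+O(R),\qquad\alpha=\bar\alpha+O(R).
\end{equation}

To prove (i), use Proposition~\ref{calm}. It gives $\|y\|=O(R)$ and $q(\widehat\mu+z)=q(z)$ for $z$ from \eqref{split}. Since $\mu\in-\Q$,
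\begin{equation}\label{qmu}
0\ge q(\mu)=q(z)+O(R).
\end{equation}
If $\Lambda$ is a singleton, then $q(z)\ge\bar\alpha\|z\|^2$ with $\bar\alpha>0$. If $\Lambda=-\R_+Pe$, then $\la\mu,-Pe\ra\ge0$, so $\widehat\mu$ is the projection of $\mu$ onto the line $\R Pe$. In this case $z_0=\la\mu-\widehat\mu,Pe\ra=0$ and $q(z)=\|z\|^2$. In both cases \eqref{qmu} yields $\|z\|^2=O(R)$ and $q(\mu)=O(R)$. Furthermore, \eqref{split}, \eqref{spec} and Proposition~\ref{calm}(i) give
\begin{equation}\label{Pmu}
P_\tau\widetilde\mu=P\widetilde z+O(R)=z-2z_0Pe+O(R).
\end{equation}
Thus the left-hand side of \eqref{test} is $O(R^{1/2})$, and the test holds by \eqref{thr}.

In the singleton case we have $\bar\alpha>0$ and $\bl\ne0$, so the first line of \eqref{CQ} applies for small $\eta$. By \eqref{Pmu},
\[
\la p,\widetilde\mu\ra=\la e,P_\tau\widetilde\mu\ra=\bar\alpha z_0+O(R),
\]
and therefore $\C_\Q(x,y,\mu)=\mu-(z-2z_0Pe)-2z_0Pe+O(R)=\mu-z+O(R)$. In the ray case we have $|\alpha|\le\tau$ by \eqref{spec} and \eqref{thr}, and $\rank P_\tau\ge2$ by \eqref{deg}. So the second line applies, and \eqref{Pmu} with $z_0=0$ again gives $\C_\Q(x,y,\mu)=\mu-z+O(R)$. Now (i) follows from \eqref{split}.

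Suppose that (ii) fails. Then there are triples in $\T_{1/j}$, $j\to\infty$, with $\C_\Q(x,y,\mu)\ne\mu$, and we may assume that they all use the same line of \eqref{CQ}. They have $P_\tau\ne0$, so $W\ne\{0\}$. Passing to the limit in \eqref{test} gives $\by=0$, $q(\bl)=0$ and $P\widetilde{\bl}=0$. Hence, by \eqref{qW},
\begin{equation}\label{qLam}
0\ge q(\lm)=q(\lm-\bl)\ge\bar\alpha\|\lm-\bl\|^2\quad\mbox{for all }\;\lm\in\Lambda.
\end{equation}

If the first line is used, then $|\alpha-\bar\alpha|\le\tau<\alpha$ for large $j$. Thus $\bar\alpha>0$, and $\Lambda=\{\bl\}$ by \eqref{qLam}. If $\bl\ne0$, this gives \eqref{deg}, contrary to calmness. If $\bl=0$, then $\|\mu\|\le\tau$ by \eqref{calmR} and \eqref{thr}, which excludes the first line.

If the second line is used, then $\bar\alpha=0$ and $\dim W\ge2$. By \eqref{qLam}, $\Lambda$ is a convex subset of $\bd(-\Q)$, so $\dim\Lambda\le1$. Also $q(Pe)=0$ and $(Pe)_0=1/2$, so $\bl-Pe$ is a nonzero element of $\Lambda$. Again \eqref{deg} holds, contrary to calmness.
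\end{proof}

\begin{example}[\bf effect of the correction]
Take the SOCP of \cite[Example~3.2]{HMS}, where $f(x)=x_2^2$, $\Phi(x)=(x_2-x_1^2,x_2,0)$, $\bx=0$ and $\bl=(-1,1,0)$. Here $H=2I$, $\Lambda=\R_+\bl$ and $W=\{(1,1,0)\}^\perp$, so \eqref{SOSC} and \eqref{deg} hold. For small $\theta>0$ put $a:=(1-\cos\theta)/2$ and
\[
x:=(0,a),\qquad\mu:=(-1,\cos\theta,\sin\theta),\qquad y:=a\widetilde\mu.
\]
Then $R$ has order $\theta^2$, while $\dist(\mu;\Lambda)\ge\sin\theta$. The second line of \eqref{CQ} gives $\C_\Q(x,y,\mu)=\bl-a(1,1,0)$, whose distance from $\Lambda$ has order $\theta^2$.
\end{example}

We turn to general semialgebraic sets $K$. Here we round the first-order data at $x$ to nearby data that are as degenerate as those at $\bx$. The next lemma shows that finitely many levels of degeneracy suffice.

\begin{lemma}[\bf Lipschitzian filtration]\label{filtration}
Let $S\colon\R^\nu\rightrightarrows\R^{m+1}$ have a closed semialgebraic graph. Then there are closed semialgebraic sets $\emptyset=X_{-1}\subset X_0\subset\cdots\subset X_\nu=\R^\nu$ with the following property. For every $j$, every $\bar D\in X_j\setminus X_{j-1}$ and every $\lm\in S(\bar D)$, there are $\kappa_0>0$ and neighborhoods $U$ of $\bar D$ and $V$ of $\lm$ such that
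\begin{equation}\label{aubin}
S(D')\cap V\subset S(D'')+\kappa_0\|D'-D''\|\B\quad\mbox{for all }\;D',D''\in X_j\cap U.
\end{equation}
\end{lemma}

\begin{proof}
We use descending induction, keeping $\dim X_j\le j$. Given $X_j$ with $j\ge1$, partition it into cells by (S2). For each $j$-dimensional cell $Z$, take a semialgebraic diffeomorphism $\varphi_Z\colon\R^j\to Z$. The mapping $S\circ\varphi_Z$ has a closed semialgebraic graph; let $E_Z\subset\R^j$ be its exceptional set from (S3). Define $X_{j-1}$ as the closure of the union of the cells of dimension less than $j$ and of all the sets $\cl Z\setminus Z$ and $\varphi_Z(E_Z)$. By (S1), this is a closed semialgebraic subset of $X_j$ of dimension less than $j$.

A point $\bar D\in X_j\setminus X_{j-1}$ lies in a $j$-dimensional cell $Z$ and in the closure of no other cell. Hence $X_j$ coincides with $Z$ near $\bar D$. Moreover, $\varphi_Z^{-1}(\bar D)\notin E_Z$. Since $\varphi_Z^{-1}$ is locally Lipschitz on $Z$, property \eqref{aubin} follows from (S3). For $j=0$ the set $X_0$ is finite, and \eqref{aubin} is trivial.
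\end{proof}

Let $K$ be semialgebraic. Identify $\R^n\times\R^{(m+1)\times n}\times\R^{m+1}$ with $\R^\nu$, and set
\[
S(g,B,w):=\big\{\lm\in N_K(w)\;\big|\;g+B^*\lm=0\big\},\qquad D(x):=\big(\nabla f(x),\nabla\Phi(x),\Phi(x)\big).
\]
The mapping $S$ has convex values and a closed graph, which is semialgebraic by (S1). Fix sets $X_j$ for $S$ as in Lemma~\ref{filtration}. They depend only on $K$ and $n$, and not on $f$, $\Phi$ or $\bx$. Given a triple, let $i\ge0$ be the least index with $\dist(D(x);X_i)\le\tau$, let $D'$ be any nearest point to $D(x)$ in $X_i$, and define
\begin{equation}\label{Csa}
\C_{\rm sa}(x,y,\mu):=\begin{cases}\Pi_{S(D')}(\mu)&\mbox{if }S(D')\ne\emptyset,\\ \mu&\mbox{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[\bf calm corrections for semialgebraic sets]\label{universal}
If $K$ is semialgebraic and \eqref{SOSC} holds, then $\C_{\rm sa}$ is a calm correction at $\bl$.
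\end{theorem}

\begin{proof}
Put $\bar D:=D(\bx)$, so that $S(\bar D)=\Lambda$. Let $j$ be the index with $\bar D\in X_j\setminus X_{j-1}$, and take $\kappa_0,U,V$ from Lemma~\ref{filtration} for $(\bar D,\bl)$. Let $\eta$ be small. Since $\|D(x)-\bar D\|=O(R)$, we have $\dist(D(x);X_j)\le\tau$ by \eqref{thr}. The closed set $X_{j-1}$ does not contain $\bar D$, so its distance from $D(x)$ is bounded away from zero and exceeds $\tau$. Hence $i=j$ and
\[
\|D'-\bar D\|\le2\|D(x)-\bar D\|=O(R).
\]
In particular, $D'\in X_j\cap U$.

Applying \eqref{aubin} to $\widehat\mu\in S(\bar D)\cap V$ shows that $S(D')\ne\emptyset$ and
\[
\|\C_{\rm sa}(x,y,\mu)-\mu\|\le\dist(\mu;\Lambda)+\kappa_0\|D'-\bar D\|.
\]
This is the second estimate in \eqref{cc}. It also implies that $\C_{\rm sa}(x,y,\mu)\in S(D')\cap V$ for small $\eta$. Applying \eqref{aubin} in the other direction, we get $\dist(\C_{\rm sa}(x,y,\mu);\Lambda)\le\kappa_0\|D'-\bar D\|=O(R)$.
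\end{proof}

\section{Well-Posedness and Linear Convergence of the Corrected ALM}\label{conv}

We now insert a correction into the ALM. The stopping test is omitted.

\begin{algorithm}[\bf corrected augmented Lagrangian method]\label{alg}
Choose a mapping $\C\colon\T\to\R^{m+1}$, a starting point $(x^0,\lm^0)$, and numbers $\bar\rho,\Delta>0$. For $k=0,1,\ldots$:\\[1ex]
{\bf(1)} Choose $\rho_k\ge\bar\rho$ and $0\le\ve_k\le\sigma(x^k,\lm^k)/\sqrt{\rho_k}$.\\[1ex]
{\bf(2)} Find $x^{k+1}$ such that
\begin{equation}\label{accept}
\|\nabla_x\AL(x^{k+1},\lm^k,\rho_k)\|\le\ve_k,\qquad\big\|(x^{k+1},\mu^{k+1})-(x^k,\lm^k)\big\|\le\Delta,
\end{equation}
where $(y^{k+1},\mu^{k+1})$ is given by \eqref{update} with $(x,\lm,\rho)=(x^{k+1},\lm^k,\rho_k)$.\\[1ex]
{\bf(3)} Set $\lm^{k+1}:=\C(x^{k+1},y^{k+1},\mu^{k+1})$.
\end{algorithm}

The second condition in \eqref{accept} excludes remote stationary points of the nonconvex subproblem. Near the solution it is weaker than the localization in \cite{FS,HS}, where the permitted step tends to zero with the error.

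Under \eqref{SOSC}, fix $\ell,r,\gamma_0$ from Lemma~\ref{growth}, with the data of class $\mathcal C^2$ around $\B_{\gamma_0}(\bx)$, and put $\varrho:=\max\{1,4r\}$. By Lipschitz continuity there is $\kappa_1>0$ such that on $\B_{\gamma_0}(\bx)\times\B_{\gamma_0}(\bl)$ we have
\begin{equation}\label{lip}
\sigma(x,\lm)\le\kappa_1\big(\|x-\bx\|+\dist(\lm;\Lambda)\big),\qquad\|\nabla_xL(x,\lm)-\nabla_xL(\bx,\lm)\|\le\kappa_1\|x-\bx\|.
\end{equation}

\begin{proposition}[\bf solvability and stability of subproblems]\label{sub}
Under \eqref{SOSC} there is $c_0\ge1$ such that the following hold for all $\rho\ge\varrho$ and $\lm\in\R^{m+1}$, where $(x,y,\mu)$ is the triple given by \eqref{update}.\\[1ex]
{\bf(i)} If $x\in\B_{\gamma_0}(\bx)$ and $\mu\in\B_{\gamma_0}(\bl)$, then for every $\lm'\in N_K(\by)\cap\B_{\gamma_0}(\bl)$ we have
\[
\|h\|+\sqrt\rho\,\|u\|\le c_0\big(\|v\|+\|\nabla_xL(\bx,\lm')\|+\|\lm-\lm'\|/\sqrt\rho\big).
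\]
{\bf(ii)} If $c_0\|\lm-\bl\|<\gamma_0$, then every minimizer $x$ of $\AL(\cdot,\lm,\rho)$ over $\B_{\gamma_0}(\bx)$ satisfies $\nabla_x\AL(x,\lm,\rho)=0$ and $\|h\|+\|\mu-\lm\|\le c_0\dist(\lm;\Lambda)$.
\end{proposition}

\begin{proof}
Put $c_0:=\max\{2/\ell,\,4+\ell^{-1/2}\}$. Substituting $\mu=\lm+\rho u$ into Lemma~\ref{growth}(ii), applied with $\lm'$, gives
\[
\ell\|h\|^2+\frac\rho2\|u\|^2\le\big(\|v\|+\|\nabla_xL(\bx,\lm')\|\big)\|h\|+\|\lm-\lm'\|\,\|u\|.
\]
The left-hand side is at least $c_0^{-1}(\|h\|+\sqrt\rho\|u\|)^2$, and (i) follows.

In (ii), put $d:=\dist(\lm;\Lambda)$. By \eqref{minform},
\[
f(x)+\la\lm,u\ra+\frac\rho2\|u\|^2=\AL(x,\lm,\rho)\le\AL(\bx,\lm,\rho)\le f(\bx).
\]
Comparing this with Lemma~\ref{growth}(i) at $\Pi_\Lambda(\lm)$ yields $\ell\|h\|^2+\frac\rho4\|u\|^2\le d\|u\|$. Hence $\|\mu-\lm\|=\rho\|u\|\le4d$ and $\ell\|h\|^2\le d^2/\rho$, which gives the stated estimate. In particular $\|h\|<\gamma_0$, so the gradient vanishes at $x$.
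\end{proof}

Assertion (i) shows that one subproblem makes $R$ smaller than the current error by a factor of order $\rho^{-1/2}$, with no calmness. A calm correction transfers this gain to the multiplier. Write $\zeta^k:=(x^k,\lm^k)$ and $\bar\zeta:=(\bx,\bl)$.

\begin{theorem}[\bf Q-linear primal-dual convergence without calmness]\label{main}
Let the SOSC \eqref{SOSC} hold at $(\bx,\bl)$. Suppose that $K=\Q$ and $\C=\C_\Q$, or that $K$ is semialgebraic and $\C=\C_{\rm sa}$, or more generally that $\C$ is a calm correction at $\bl$. Then there are $c,c',\bar\Delta>0$ and $\bar\rho\ge4c^2$ with the following property. For each $\Delta\in(0,\bar\Delta]$ there is $\gamma>0$ such that, whenever $\|\zeta^0-\bar\zeta\|\le\gamma$:\\[1ex]
{\bf(i)} Algorithm~{\rm\ref{alg}} is well defined. At each iteration, every minimizer of $\AL(\cdot,\lm^k,\rho_k)$ over $\B_{\gamma_0}(\bx)$ satisfies \eqref{accept}.\\[1ex]
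{\bf(ii)} Every sequence generated by the algorithm converges to a point $\zeta^\infty=(\bx,\lm^\infty)$ with $\lm^\infty\in\Lambda$, and
\[
\|\zeta^{k+1}-\zeta^\infty\|\le\frac c{\sqrt{\rho_k}}\,\|\zeta^k-\zeta^\infty\|\quad\mbox{for all }\;k\ge0.
\]
Thus the convergence is Q-linear, and it is Q-superlinear if $\rho_k\to\infty$.\\[1ex]
{\bf(iii)} If $M$ is calm at $\bl$, or if $K=\Q$ and $\lm^\infty\ne0$, then as $k\to\infty$
\[
\|\zeta^{k+1}-\zeta^\infty\|\le c'\big(\rho_k^{-1}\|\zeta^k-\zeta^\infty\|+\ve_k\big)+O\big(\|\zeta^k-\zeta^\infty\|^2\big).
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{explicit} and~\ref{universal}, $\C$ is a calm correction in all cases. Choose $\kappa>0$ and $\eta\in(0,\gamma_0]$ so that \eqref{cc} and the applicable bounds of Proposition~\ref{primal} hold on $\T_\eta$. Define
\[
c_1:=c_0(\kappa_1+1)+\kappa_1,\qquad c_2:=(1+\kappa)(2c_1+1),\qquad c:=2c_2^2,
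\]
\[
\bar\rho:=\max\{\varrho,4c^2\},\qquad\bar\Delta:=\frac\eta2,\qquad\vartheta:=\frac\Delta{c_1+1},\qquad\gamma:=\frac\vartheta{1+2c_2}.
\]
Put $\delta_k:=\|x^k-\bx\|+\dist(\lm^k;\Lambda)$, and note that $\delta_k\le\|\zeta^k-\bar\zeta\|$.

Suppose that $\|\zeta^k-\bar\zeta\|\le\vartheta$. Then $c_0\|\lm^k-\bl\|<\gamma_0$. By Proposition~\ref{sub}(ii), every minimizer over $\B_{\gamma_0}(\bx)$ is stationary and makes a step of length at most $(1+c_0)\vartheta\le\Delta$. So it satisfies \eqref{accept}.

Now let $x^{k+1}$ be any point satisfying \eqref{accept}, and let $h,u,v,R$ refer to $(x^{k+1},y^{k+1},\mu^{k+1})$. We have $\|(x^{k+1},\mu^{k+1})-\bar\zeta\|\le\Delta+\vartheta\le\eta$, and $\|v\|\le\kappa_1\delta_k/\sqrt{\rho_k}$ by \eqref{lip}. Proposition~\ref{sub}(i) with $\lm'=\Pi_\Lambda(\lm^k)$ gives
\begin{equation}\label{step}
R\le\frac{c_1\delta_k}{\sqrt{\rho_k}},\qquad\|\mu^{k+1}-\lm^k\|=\rho_k\|u\|\le c_1\delta_k,\qquad\dist(\mu^{k+1};\Lambda)\le(1+c_1)\delta_k.
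\end{equation}
In particular, the triple belongs to $\T_\eta$. The two estimates in \eqref{cc} now yield
\begin{equation}\label{contr}
\delta_{k+1}\le(1+\kappa)R\le\frac{c_2}{\sqrt{\rho_k}}\,\delta_k\le\frac12\delta_k
\end{equation}
and
\begin{equation}\label{length}
\|\zeta^{k+1}-\zeta^k\|\le R+\delta_k+\|\mu^{k+1}-\lm^k\|+\kappa\big(R+\dist(\mu^{k+1};\Lambda)\big)\le c_2\delta_k.
\end{equation}

We finish with the usual summation argument for nonisolated solutions; cf.\ \cite{F02}. If $\zeta^0,\ldots,\zeta^k$ lie within $\vartheta$ of $\bar\zeta$, then \eqref{contr} and \eqref{length} give
\[
\|\zeta^{k+1}-\bar\zeta\|\le\gamma+c_2\sum_{i=0}^k\delta_i\le(1+2c_2)\gamma=\vartheta.
\]
By induction, (i) and the estimates above hold for all $k$. Thus $\{\zeta^k\}$ is a Cauchy sequence. Its limit $\zeta^\infty$ lies in $\{\bx\}\times\Lambda$ because $\delta_k\to0$, and
\begin{equation}\label{tail}
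\|\zeta^{k+1}-\zeta^\infty\|\le c_2\sum_{i>k}\delta_i\le2c_2\delta_{k+1}.
\end{equation}
Since $\delta_k\le\|\zeta^k-\zeta^\infty\|$, assertion (ii) follows from \eqref{contr} and \eqref{tail}.

For (iii), observe that $\|\zeta^{k+1}-\zeta^\infty\|\le2c_2(1+\kappa)R$. By \eqref{step} we have $\omega\le c_1\delta_k/\rho_k+\ve_k$, $\dist(\mu^{k+1};\Lambda)\le(1+c_1)\delta_k$, and $\mu^{k+1}\to\lm^\infty$. It remains to bound $R$ by Proposition~\ref{primal}(ii) if $M$ is calm, and by Proposition~\ref{primal}(iii) otherwise.
\end{proof}

If $K=\Q$ and $M$ is calm, we may take $\eta$ in this proof as in Theorem~\ref{explicit}(ii). Then $\lm^{k+1}=\mu^{k+1}$ for all $k$, and the iterates are those of the classical ALM. The minimizers in (i) meet every tolerance, so Theorem~\ref{main} contains \cite[Theorem~5.3]{HMS}. Our last result shows that for all other SOCPs satisfying \eqref{SOSC} the correction is needed.

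\begin{theorem}[\bf necessity of the correction]\label{lower}
Let $K=\Q$, let \eqref{SOSC} hold, and suppose that $M$ is not calm at $\bl$. Consider Algorithm~{\rm\ref{alg}} with $\C(x,y,\mu)=\mu$ and $\ve_k=0$. There are $\bar\rho,\bar\Delta>0$ such that, for each $\Delta\in(0,\bar\Delta]$ and each bounded sequence $\rho_k\ge\bar\rho$, every neighborhood of $\bl$ contains a point $\lm^0$ with the following property: the method started at $(\bx,\lm^0)$ is well defined, and every sequence it generates satisfies
\[
\inf_{k\ge0}\,(k+1)\dist(\lm^k;\Lambda)>0.
\]
\end{theorem}

\begin{proof}
Let Proposition~\ref{primal}(iii) hold on $\T_\eta$ with constant $c_3$, where $\eta\le\gamma_0$. Put $\bar\Delta:=\eta/2$ and $\bar\rho:=\max\{\varrho,(8\kappa_1c_0c_3)^2\}$. By Proposition~\ref{calm} we can choose $\lm^*\in\Lambda\setminus\{0\}$ as close to $\bl$ as we wish, and we require $c_0\|\lm^*-\bl\|\le\eta/4$. Take $\lm^0:=\lm(s)$ from Proposition~\ref{calm}(ii) and write
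\[
\vartheta:=\|\lm^0-\lm^*\|,\qquad d_k:=\dist(\lm^k;\Lambda),\qquad g_k:=\|\nabla_xL(\bx,\lm^k)\|.
\]
There is $\Gamma\ge4\kappa_1c_3/\|\lm^*\|$ such that $g_0\le\Gamma d_0^2$ for all small $s$. Put $G:=c_0\Gamma\sup_k\sqrt{\rho_k}$, and fix $s$ so small that $4c_0\vartheta\le\Delta$, $2\vartheta\le\|\lm^*\|$ and $2G\vartheta\le1$. We show by induction that
\begin{equation}\label{ind}
\|x^k-\bx\|\le c_0\vartheta,\qquad\|\lm^k-\lm^*\|\le\vartheta,\qquad d_k>0,\qquad g_k\le\Gamma d_k^2.
\end{equation}

This is clear for $k=0$. Assume it for some $k$. By Proposition~\ref{sub}(ii), the minimizers over $\B_{\gamma_0}(\bx)$ are stationary and make a step of length at most $2c_0\vartheta$, so \eqref{accept} can be met. Take any point that meets it. Then $v=0$, and $\|\zeta^{k+1}-\bar\zeta\|\le\eta$ because $\|\zeta^k-\bar\zeta\|\le\eta/2$. Proposition~\ref{sub}(i) with $\lm'=\lm^*$ gives $\|h\|\le R\le c_0\vartheta$, so the new triple lies in $\T_\eta$. Lemma~\ref{growth}(ii) gives $\la\lm^{k+1}-\lm^*,u\ra\le r\|u\|^2$, and therefore
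\[
\|\lm^{k+1}-\lm^*\|^2=\|\lm^k-\lm^*\|^2+2\rho_k\la\lm^{k+1}-\lm^*,u\ra-\rho_k^2\|u\|^2\le\vartheta^2.
\]
In particular, $\|\lm^{k+1}\|\ge\|\lm^*\|/2$.

Since $\lm^k\in-\Q=N_\Q(\by)$, we may also apply Proposition~\ref{sub}(i) with $\lm'=\lm^k$. This gives $\sqrt{\rho_k}\|u\|\le c_0g_k$, and so $\|\lm^{k+1}-\lm^k\|\le Gd_k^2$. As $d_k\le\vartheta$, we get
\begin{equation}\label{slow}
d_{k+1}\ge d_k(1-Gd_k)\ge d_k/2>0.
\end{equation}
Finally, \eqref{lip}, the equality $v=0$, and Proposition~\ref{primal}(iii) yield
\[
g_{k+1}\le\kappa_1\|h\|\le\kappa_1c_3\Big(\frac{c_0g_k}{\sqrt{\rho_k}}+\frac{2d_{k+1}^2}{\|\lm^*\|}\Big)\le\frac\Gamma8d_k^2+\frac\Gamma2d_{k+1}^2\le\Gamma d_{k+1}^2.
\]
This proves \eqref{ind} for $k+1$. By \eqref{slow} we have $d_{k+1}^{-1}\le d_k^{-1}+2G$, and hence $d_k\ge(d_0^{-1}+2Gk)^{-1}$ for all $k$.
\end{proof}

We close by comparing these results with \cite{HMS,WD,HS}. The linear rates proved there concern the classical update and require calmness. For SOCPs, Theorems~\ref{main} and~\ref{lower} show that under the SOSC this requirement is necessary and sufficient for the classical exact method with large bounded penalties to converge linearly from all nearby starting points. Theorem~\ref{main} shows that the requirement disappears once the multiplier is corrected. Like the safeguarded methods studied in \cite{KS}, Algorithm~\ref{alg} passes a substitute for $\mu^{k+1}$ to the next subproblem, but here the purpose is accuracy rather than boundedness. The two corrections differ in cost. Formula \eqref{CQ} needs only standard linear algebra. Formula \eqref{Csa} requires the sets $X_j$ and nearest points in them, and we make no claim that it can be evaluated efficiently. Finding inexpensive calm corrections for products of second-order cones and for the semidefinite cone remains open.

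\end{document}
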